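# Credit Assignment in Multi-Agent Settings with Slowly Changing Hidden States: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a hidden state changes with small probability $\varepsilon$ per step, adaptive social learning estimates it correctly almost all the time. This work asks whether actor-critic agents that use these estimates learn which actions change the state. The one-step scheme does not: it converges almost surely to myopic actions, however close the discount factor is to one. For horizons of order $1/\varepsilon$, we show that each transition $s\to s'$ has a sharp look-back threshold of $\log(1/\varepsilon)/D(s'\|s)$ steps, where $D$ is the Kullback–Leibler divergence of the pooled observations. Below the threshold, the credit for the transition vanishes for every temporal-difference critic computed from observations, whatever its features or memory. Above it, a decentralized off-policy scheme recovers the full credit without additional communication.

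## I. Introduction

Zhaikhan, Khammassi and Sayed [1] combine the multi-agent off-policy actor-critic method of [2] with adaptive social learning [3]. In their scheme, called MARL+SL, each agent substitutes its most likely state for the true one. If the state changes at rate $\varepsilon$, this estimate is wrong with probability $O(\varepsilon\log(1/\varepsilon))$ [4]. They use this fact to bound the distance to the fully observed learner.

For a fixed discount factor $\gamma$, slow dynamics also remove the need to plan. Until the first state change, no policy earns more than the *myopic* one, which maximizes the immediate reward. Its normalized value is therefore within $O(\varepsilon/(1-\gamma))$ of optimal. Steering the state matters at first order only when the horizon $1/(1-\gamma)$ is at least of order $1/\varepsilon$, as in maintenance problems. We therefore ask: *do agents that rely on social learning learn to steer the state, and if not, what do they need?*

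The obstacle is timing. The estimate changes some time after the state does, so the resulting temporal-difference (TD) error is assigned to the wrong action. Estimation errors are rare, but they occur at exactly the steps that reveal the effect of actions.

The contributions are as follows.

1. MARL+SL converges almost surely to myopic actions, for all discount factors near one (Theorem 1). It can lose almost all of the attainable value.
2. Better features do not help. With a look-back of $c\log(1/\varepsilon)$ steps and $cD(s'\|s)<1$, the credit for $s\to s'$ vanishes for every observation-based TD critic (Theorem 2 and Corollary 1).
3. The constant is exact. One decentralized scheme recovers the full credit for every transition with $cD(s'\|s)>1$ (Theorem 3).

Section II reviews earlier work. Sections III and IV give the model and the algorithm. Section V states the results, Section VI gives an example, and Section VII concludes. The proofs are in the appendices.

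## II. State of the Art

### A. Social learning in reinforcement learning

Belief sharing was used for policy evaluation in [5], and for policy optimization in [6] and [1]. These works bound the gap to a better-informed learner. They do not identify the policy learned at horizons comparable to the holding time of the state. Our results do not contradict their bounds, which concern a fixed discount factor.

### B. Bootstrapping under partial observability

State aliasing biases one-step TD learning [7], and traces in the actor are a standard remedy for an imperfect critic [8], [9]. The general aliasing bound for $m$-step TD learning in [10] decays as $\gamma^{m/2}$; see also [11]. In our regime that factor is small only when $m\gg1/\varepsilon$.

The closest recent work is by Gözel [12]. For a linear-quadratic problem with quadratic features, it computes a suboptimal rest point of the mean actor update and shows that a longer look-ahead removes the bias. Our lower bound holds for arbitrary features of the whole observation history and is matched in its leading constant. We also treat the stochastic iterates.

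### C. Change detection and borrowed tools

The scale $\log(1/\varepsilon)/D$ is the classical detection delay [13], [14], and it governs the filtering of slow chains [15]. The new point is that TD learning cannot avoid this delay, even with a critic that never makes a detection decision.

Our change of measure is in the spirit of [14]. The link between TD learning, Dirichlet energy and policy gradients appears in [16]. Replacing a product of importance ratios by a sum is the idea behind the slate estimator of [17]. Lemma 1 uses two-time-scale averaging [18] and the conservation of the sum of softmax parameters, as in [19].

## III. Multi-Agent Model

There are $K$ agents, a finite state set $\mathcal S$, and a finite action set $\mathcal A$ for each agent. Under the joint action $a$,
$$\mathcal P(s'|s,a)=\varepsilon\,q(s,s'|a),\qquad s'\ne s.$$
The pair $(s,s')$ is an *edge* if $q(s,s'|a)>0$ for some $a$, and the edges form a strongly connected graph. A *jump* occurs at time $n$ if $s_{n+1}\neq s_n$.

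Agent $k$ observes $\xi_{k,n}\sim\mathcal L_k(\cdot|s_n)$ and receives $r_{k,n}=r_k(s_n,a_{k,n},s_{n+1})$, where $|r_k|\le R$. The objective is the discounted sum of the agents' average reward.

**Assumption 1 (Network).** The combination matrix $W=[w_{\ell k}]$ is doubly stochastic and primitive.

**Assumption 2 (Likelihoods).** Given the current state, observations are independent of the past and across agents, with joint law $\mathcal L(\cdot|s)$. The log-likelihood ratios are bounded, and for $s'\neq s$,
$$D(s'\|s)\triangleq\sum_k D_{\rm KL}\big(\mathcal L_k(\cdot|s')\,\|\,\mathcal L_k(\cdot|s)\big)>0.$$

A process is *observation-based* if its value at time $n$ is a fixed measurable function of all the agents' observations $(\xi_j)_{j\le n}$. The function may depend on $\varepsilon$. Steady-state social learning beliefs are observation-based.

**Assumption 3 (Steady state).** The agents draw their actions independently from observation-based behavioral policies, whose probabilities are at least $b_{\min}>0$. The process $(s_n,\xi_n,a_n)_{n\in\mathbb Z}$ is stationary and ergodic.

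Such a steady state always exists when the behavioral policies ignore the observations. The state is then a Markov chain, as it is taken to be in [1].

We write $\mathcal F_n$ for the history just before $a_n$ is drawn. Throughout, $\varepsilon$ is sufficiently small. The letter $C$ denotes constants that do not depend on $\varepsilon$, $\gamma$, the target policy or the features.

## IV. MARL+Social Learning with a Credit Window

### A. Actor-critic updates

Agent $k$ holds an observation-based *label* $\hat s_{k,n}\in\mathcal S$, with indicator vector $\mu_{k,n}$. It acts according to a fixed policy $b_k(\cdot|\hat s_{k,n})$ and learns a Boltzmann policy $\pi_k(a|i)\propto e^{\theta_k(i,a)}$. With the current parameters, define
$$\rho_{k,n}=\frac{\pi_k(a_{k,n}|\hat s_{k,n})}{b_k(a_{k,n}|\hat s_{k,n})},\qquad \rho_n=\prod_k\rho_{k,n},\qquad \Psi_{k,n}=\nabla_{\theta_k}\log\pi_k(a_{k,n}|\hat s_{k,n}),$$
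$$\Delta_{k,n}=\omega_{k,n}(\hat s_{k,n+1})-\omega_{k,n}(\hat s_{k,n}),\qquad \delta_{k,n}=r_{k,n}-(1-\gamma)\omega_{k,n}(\hat s_{k,n})+\gamma\Delta_{k,n}.$$
As in [1], [2], the agents obtain $\rho_n$ by consensus. For a *window* $m\ge1$, the updates start from zero and read
$$\tilde\omega_{k,n}=\omega_{k,n}+\beta_n\Big[\rho_n\delta_{k,n}+\gamma\Delta_{k,n}\sum_{t=1}^{m-1}(\rho_{n-t}-1)\Big]\mu_{k,n},\qquad \omega_{k,n+1}=\sum_\ell w_{\ell k}\tilde\omega_{\ell,n},\tag{1}$$
$$\theta_{k,n+1}=\theta_{k,n}+\beta_{\theta,n}\Big[\rho_n\Psi_{k,n}\big(\delta_{k,n}-(1-\lambda)r_{k,n}\big)+\gamma\Delta_{k,n}\sum_{t=1}^{m-1}\rho_{n-t}\Psi_{k,n-t}\Big].\tag{2}$$
In (2) only, the critic entries are clipped to $\pm2R/(1-\gamma)$. The weight $\lambda$ is either $1$, as in [1], or $1/K$, which is the weight of $r_k$ in the objective. The sums use stored quantities and need no additional communication.

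The learning rates in [1] are summable. To study where learning leads, we use the non-summable rates
$$\beta_n=\frac{\beta}{n+n_0}\le b_{\min}^K,\qquad \beta_{\theta,n}=\frac{\beta_n}{\log(n+2)}.$$
For $m=\lambda=1$, (1)–(2) are the MARL+SL updates. In that case (1) forms convex combinations, the critic stays within $\pm R/(1-\gamma)$, and the clipping is inactive.

### B. State estimation using social learning

Beliefs follow the adaptive rule [3]:
$$\tilde\mu_{k,n}(s)\propto\prod_\ell\big[\mathcal L_\ell(\xi_{\ell,n}|s)\,\tilde\mu_{\ell,n-1}(s)^{1-\sigma}\big]^{w_{\ell k}}.\tag{3}$$
MARL+SL takes $\sigma$ proportional to $1/\log(1/\varepsilon)$ and uses the most likely state as its label.

For the positive result we keep (3) and use a different *dwell rule*. Set
$$h=\log\frac1\varepsilon,\qquad\sigma=h^{-1/2},\qquad\eta=h^{-1/8},\qquad\tau(i,j)=\Big\lceil\frac{(1+3\eta)h}{D(j\|i)}\Big\rceil.$$
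Agent $k$ is *confident in $j$* at time $n$ if
$$K\sigma\log\frac{\tilde\mu_{k,n}(j)}{\tilde\mu_{k,n}(u)}\ge(1-\eta)D(j\|u)\quad\text{for all }u\ne j.\tag{4}$$
At most one state satisfies (4). The label moves from $i$ to $j$ when the agent has been confident in $j$ at each of the last $\tau(i,j)$ times. Otherwise it is unchanged. The rule forgets its initial label after any long run of confidence, and it does not use $q$.

### C. Credit measure

Freeze the parameters, write $V_{k,n}$ for the output of agent $k$'s critic, and put $Y=V_{k,m}-V_{k,0}$. Since $\mathbb E[\rho_0\Psi_{k,0}|\mathcal F_0]=0$, stationarity shows that the mean direction of (2) is
$$\lambda\,\mathbb E[\rho_0\Psi_{k,0}r_{k,0}]+\gamma\,\mathbb E[\rho_0\Psi_{k,0}Y].$$
The first term is myopic. Up to discounting, the second is also the bootstrap term of the usual on-policy $m$-step actor.

Let $y(u)=\mathbb E[Y|\mathcal F_0,s_1=u]$. Given $\mathcal F_0$ and $s_1$, the variable $Y$ is independent of $a_0$. Hence $\mathbb E[\rho_0\Psi_{k,0}Y]$ is the sum over edges of
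$$G_k(s,s';Y)\triangleq\varepsilon\,\mathbb E\big[\mathbb 1\{s_0=s\}\,\rho_0\Psi_{k,0}\,q(s,s'|a_0)\,\big(y(s')-y(s)\big)\big].\tag{5}$$
We call (5) the *credit* for the edge. With an observed state and $1-\gamma$ of order $\varepsilon$, value differences are typically of order $1/\varepsilon$, and the credit is of order one.

## V. Theoretical Results

For a frozen policy $\pi$ and a common critic $\omega$, the network average of the mean direction in (1) is $u-M\omega$. Here
$$(M\omega)_i=(1-\gamma)\hat d_i\,\omega_i+\gamma\sum_{j\ne i}F_{ij}(\omega_i-\omega_j),$$
$$\hat d_i=\frac1K\sum_k\mathbb P(\hat s_{k,0}=i),\qquad u_i=\frac1K\sum_k\mathbb E[\rho_0r_{k,0};\hat s_{k,0}=i],$$
$$F_{ij}=\frac1K\sum_k\mathbb E\Big[1+\sum_{t=0}^{m-1}(\rho_{-t}-1);\ \hat s_{k,0}=i,\ \hat s_{k,1}=j\Big].$$
Let $\omega^\pi=M^{-1}u$. With $\Delta$ evaluated at $\omega^\pi$, define the action scores
$$Q_k^\pi(i,a)=\lambda\,\mathbb E[\chi_{k,0}(i,a)r_{k,0}]+\gamma\sum_{t=0}^{m-1}\mathbb E[\chi_{k,-t}(i,a)\Delta_{k,0}],\tag{6}$$
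where
$$\chi_{k,n}(i,a)=\frac{\mathbb 1\{\hat s_{k,n}=i,\ a_{k,n}=a\}}{b_k(a|i)}\prod_{\ell\ne k}\rho_{\ell,n}.$$
The first lemma connects these mean quantities to the iterates. We write $\pi_n$ for the joint policy at time $n$.

**Lemma 1 (Averaging).** Fix $\varepsilon,\gamma,m$. Suppose there is $\kappa>0$ such that, for all $\pi$ and $i$,
$$M_{ii}-\sum_{j\ne i}|M_{ij}|\ge\kappa,\qquad \|\omega^\pi\|_\infty\le \frac{2R}{1-\gamma}.$$
Then the following hold almost surely.

(a) $\omega_{k,n}-\omega^{\pi_n}\to0$ for every $k$.

(b) For every $k$, $i$ and nonempty $\mathcal A^*\subset\mathcal A$: if
$$\liminf_n\ \min_{a\in\mathcal A^*,\,a'\notin\mathcal A^*}\big[Q_k^{\pi_n}(i,a)-Q_k^{\pi_n}(i,a')\big]>0,$$
then $\pi_{k,n}(\mathcal A^*|i)\to1$.

The proof is in Appendix B. We can now identify the limit of the one-step scheme.

**Theorem 1 (Myopic limit).** Let $m=1$, and use any observation-based labels with error probability $p=\max_k\mathbb P(\hat s_{k,0}\neq s_0)$. There is $c_0>0$, independent of $\gamma$ and of the labels, with the following property. If $\varepsilon,p\le c_0$, then for every $\gamma\in[1/2,1)$, almost surely,
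$$\pi_{k,n}\Big(\arg\max_a r_k(i,a,i)\ \Big|\ i\Big)\to1\qquad\text{for all }k,i.$$

The proof is in Appendix C. The theorem covers MARL+SL for small $\varepsilon$, since its error probability tends to zero (see also Appendix E). The limiting set of actions does not depend on $q$ at all.

One might expect soft beliefs or a recurrent network to help. The next two results allow any observation-based critic and any observation-based target policy with bounded score. Let $D_{1+z}(s'\|s)$ be the Rényi divergence, defined by
$$e^{zD_{1+z}(s'\|s)}=\mathbb E_{\xi\sim\mathcal L(\cdot|s)}\Big[\big(\mathcal L(\xi|s')/\mathcal L(\xi|s)\big)^{1+z}\Big].$$

**Theorem 2 (Credit bound).** Let $m\le\varepsilon^{-1/2}$, and let $Y$ be any square-integrable function of $(\xi_j)_{j\le m}$. For every edge and every $z\in(0,1]$,
$$\|G_k(s,s';Y)\|^2\le C\,\mathbb E[Y^2]\,\Big(\varepsilon^{1+z}e^{mzD_{1+z}(s'\|s)}+m\varepsilon^2\Big).\tag{7}$$

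A short window can therefore carry credit only if the critic fluctuates strongly. TD learning prevents this.

**Lemma 2 (Energy of TD critics).** Let $V_{k,n}$ be square-integrable and observation-based. Suppose one of the following holds.

(a) *One-step, off-policy:* $C\varepsilon^2\le1-\gamma\le1/2$ and
$$\sum_k\mathbb E[\rho_0(r_{k,0}+\gamma V_{k,1}-V_{k,0})V_{k,0}]=0.$$

(b) *$m$-step, on-policy:* $\gamma^m\ge1/2$ and
$$\sum_k\mathbb E\Big[\Big(\sum_{t<m}\gamma^tr_{k,t}+\gamma^mV_{k,m}-V_{k,0}\Big)V_{k,0}\Big]=0.$$

Then $\mathbb E(V_{k,m}-V_{k,0})^2\le Cm^2/(1-\gamma)$.

We call such a $V$ a *TD critic*. For linear features, these identities follow by multiplying the TD fixed-point equation by the parameter vector. For the same reason, they hold at every semi-gradient fixed point of a neural critic with a linear output layer. Theorem 2 and Lemma 2 are proved in Appendix D.

**Corollary 1 (No credit below the threshold).** Let $1-\gamma=\alpha\varepsilon$ with $\alpha>0$ fixed. Let $m\le c\log(1/\varepsilon)$, and consider an edge with $cD(s'\|s)<1$. Every TD critic satisfies
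$$\|G_k(s,s';V_{k,m}-V_{k,0})\|\le Cm^{3/2}\varepsilon^{g/2},\qquad g=\sup_{0<z\le1}z\big(1-cD_{1+z}(s'\|s)\big)>0.$$
For $m=1$, the credit for every edge is at most $C\sqrt\varepsilon$.

This follows by inserting Lemma 2 into (7). The exponent $g$ is positive because $D_{1+z}\to D$ as $z\to0$.

To state the matching result, call an edge *visible* if $cD(s'\|s)>1$. Write $q^\pi(s,s')=\sum_a\pi(a|s)q(s,s'|a)$, and let $d$ be the stationary law of the rates $q^b$. Define a model in which only visible edges respond to actions:
$$q_c(s,s'|a)=\begin{cases}q(s,s'|a),&(s,s')\text{ visible},\\ q^b(s,s'),&\text{otherwise}.\end{cases}$$
Its value $v^\pi$ and its action scores $H_k^\pi$ are given by
$$\alpha v^\pi(i)=\frac1K\sum_{k,a}\pi_k(a|i)r_k(i,a,i)+\sum_{j\ne i}q_c^\pi(i,j)\big(v^\pi(j)-v^\pi(i)\big),\tag{8}$$
$$H_k^\pi(i,a)=\lambda r_k(i,a,i)+\sum_{j\ne i}q_c^{(a,\pi_{-k})}(i,j)\big(v^\pi(j)-v^\pi(i)\big),$$
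where $(a,\pi_{-k})$ means that agent $k$ plays $a$ while the others follow $\pi$.

**Theorem 3 (Full credit above the threshold).** Use the dwell rule. Let $1-\gamma=\alpha\varepsilon$ and $m/\log(1/\varepsilon)\to c\in[0,\infty)$, with $cD(s'\|s)\neq1$ on every edge. As $\varepsilon\to0$, the following hold with $o(1)$ terms that are deterministic and uniform in $\pi$.

(a) $\varepsilon\omega^\pi=v^\pi+o(1)$, and
$$Q_k^\pi(i,a)-Q_k^\pi(i,a')=d(i)\big[H_k^\pi(i,a)-H_k^\pi(i,a')\big]+o(1).$$

(b) The increment $Y=\omega^\pi(\hat s_{k,m})-\omega^\pi(\hat s_{k,0})$ satisfies $\mathbb EY^2\le Cm^2/\varepsilon$. On each visible edge,
$$G_k(s,s';Y)=d(s)\,\nabla_{\theta_k}q^\pi(s,s')\,\big(v^\pi(s')-v^\pi(s)\big)+o(1).$$

(c) Almost surely, $\limsup_n\|\varepsilon\omega_{k,n}-v^{\pi_n}\|\le o(1)$.

(d) Almost surely, if $\pi_n$ converges to some $\pi$, then every action used by $\pi_k(\cdot|i)$ maximizes $H_k^\pi(i,\cdot)$ up to $o(1)$. If one action is the unique maximizer of $H_k^\pi(i,\cdot)$ for all policies $\pi$, its probability tends to one almost surely.

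The proof is in Appendix E. The energy in (b) obeys the same bound as in Lemma 2, so the threshold in Corollary 1 cannot be raised for this class of critics.

When all edges are visible, (8) is the limit of the true Bellman equation. If also $\lambda=1/K$, a limit policy in (d) is an approximate equilibrium of the fully observed team problem. Indeed, let one agent deviate, producing the generator $\Gamma'$ and value $v'$. Then (d) gives $(\alpha I-\Gamma')(v'-v^\pi)\le o(1)$, so $v'\le v^\pi+o(1)$. For $K=1$, the limit policy is therefore nearly optimal.

## VI. Illustrative Example

A machine is broken ($s=0$) or working ($s=1$). Each agent maintains it ($a_k=1$) or rests ($a_k=0$). With $\bar a$ the average action, let
$$q(0,1|a)=\bar a,\qquad q(1,0|a)=1-\bar a,\qquad r_k=s+x(1-a_k),\qquad 0<x<\tfrac1{3K+1}.$$
Take $\alpha=1$ and uniform behavioral policies. Each observation is Bernoulli with mean $0.1$ in state 0 and $0.5$ in state 1. Thus $D(1\|0)\approx0.511K$ and $D(0\|1)\approx0.368K$.

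For every $\pi$ and $c$, equation (8) gives $v^\pi(1)-v^\pi(0)\ge(1-x)/3$. Moreover,
$$H_k^\pi(i,1)-H_k^\pi(i,0)=-\lambda x+\frac{v^\pi(1)-v^\pi(0)}K\,\mathbb 1\{\text{the edge leaving }i\text{ is visible}\}.$$
This difference is positive when the edge is visible and negative otherwise. In the true limiting model, policy improvement then shows that always maintaining is optimal and never maintaining is worst. Theorems 1 and 3 give the following almost sure limits for small $\varepsilon$.

| Scheme (thresholds rounded) | Learned policy | Its limiting normalized value at $s=0$ |
|---|---|---|
| MARL+SL | never maintain | $x$ |
| Dwell rule, $cK<1.96$ | never maintain | $x$ |
| Dwell rule, $1.96<cK<2.72$ | maintain only when broken | $(1+x)/3$ |
| Dwell rule, $cK>2.72$ | always maintain | $1/2$ |

Since $x$ can be arbitrarily small, MARL+SL can lose almost all of the value while its estimation error tends to zero.

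The example also shows that the rate $\sqrt\varepsilon$ in Corollary 1 is attained. Take $K=1$, a state-independent target policy at $\pi=b$, and the single feature
$$\phi_n=\sigma\sum_{t\ge0}(1-\sigma)^t(\xi_{n-t}-0.3),\qquad \sigma=\sqrt\varepsilon.$$
The TD fixed point is
$$\omega=\frac{\mathbb E[r_{1,0}\phi_0]}{\varepsilon\,\mathbb E\phi_0^2+\frac\gamma2\mathbb E(\phi_1-\phi_0)^2}.$$
The numerator tends to $0.1$ because $\operatorname{Cov}(s_0,s_{-t})=(1-\varepsilon)^t/4$. The denominator is at most $3\varepsilon/2$. Finally, $y(1)-y(0)=0.4\sigma\omega$, so the credit (5) is of order $\sqrt\varepsilon$.

## VII. Conclusion

Accurate state estimates do not suffice for learning to control a slow hidden state. With an observation-based TD critic, the actor must look back $\log(1/\varepsilon)/D(s'\|s)$ steps to credit a transition, and social learning attains this constant on every network satisfying Assumption 1.

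The results are asymptotic in $\varepsilon$, and we have not optimized the error terms. We have not treated the critical case $cD=1$, nor proved that the windowed policies converge in every model. The lower bound does not cover critics that take actions as inputs, or behavioral policies that deliberately repeat actions.

## Appendix A: Preliminary Facts

Let $b_n$ be the joint behavioral distribution at time $n$, and let $\mathcal P^{b_n}=\sum_ab_n(a)\mathcal P(\cdot|\cdot,a)$.

**(F1)** Given $\mathcal F_n$, the joint law of a specified future state path $u_1,\dots,u_N$ and its observations has density $\prod_j\mathcal P^{b_{n+j-1}}(u_j|u_{j-1})$ with respect to $\bigotimes_j\mathcal L(\cdot|u_j)$, where $u_0=s_n$. A factor lies in $[1-C\varepsilon,1]$ if there is no jump, and in $[\varepsilon/C,C\varepsilon]$ for a jump along an edge.

**(F2)** Given $\mathcal F_0$ and $a_0$, the law of $\xi_1$ has density $1+O(\varepsilon)$ with respect to $\mathcal L(\cdot|s_0)$, because likelihood ratios are bounded. By Bayes' rule, a bounded function $f$ of $(\mathcal F_0,a_0)$ with $\mathbb E[f|\mathcal F_0]=0$ satisfies
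$$|\mathbb E[f|\mathcal F_0,\xi_1]|\le C\varepsilon\sup|f|.$$

**(F3)** Given all states and observations, $a_n$ has law $b_n(a)\mathcal P(s_{n+1}|s_n,a)/\mathcal P^{b_n}(s_{n+1}|s_n)$. This holds because $a_n$ affects later data only through $s_{n+1}$.

**(F4)** $\mathbb P(s_0=i)\ge1/C$ for all $i$. Indeed, the balance of inflow and outflow at $j$ gives $\mathbb P(s_0=j)\ge\mathbb P(s_0=i)/C$ for every edge $(i,j)$, and the edge graph is strongly connected.

## Appendix B: Proof of Lemma 1

In this appendix, constants may depend on $\varepsilon,\gamma,m$, and $o(1)$ refers to $n\to\infty$.

The coefficients in the updates are polynomials in the last $m$ policies. Their own coefficients form finitely many bounded stationary ergodic sequences. For each such sequence $f$ and each $x>1$, Birkhoff's theorem and summation by parts give, almost surely,
$$\sum_{n\le t<xn}\beta_tf_t\to\beta\log x\cdot\mathbb Ef_0.\tag{9}$$
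Because of the clipping, $\theta$ moves by $O(1/\log n)$ over $[n-m,xn]$. Every action probability therefore changes by a factor $1+o(1)$ there.

*(a)* Use blocks $n_{j+1}=\lceil xn_j\rceil$ with $T=\beta\log x$ small. Let
$$e_j=\max_k\|\omega_{k,n_j}-\omega^{\pi_{n_j}}\|_\infty.$$
Combination is nonexpansive in the maximum norm, so the critics are bounded by $C(1+e_j)$ on the block. By primitivity, their disagreement is at most $C(\varrho^{\,n-n_j}+\beta_{n_j})(1+e_j)$ for some $\varrho<1$. Their average $\bar\omega$ moves by at most $CT(1+e_j)$. Hence (9) yields
$$\bar\omega_{n_{j+1}}=\bar\omega_{n_j}+T(u-M\bar\omega_{n_j})+\big(O(T^2)+o(1)\big)(1+e_j),$$
with $u$ and $M$ evaluated at $\pi_{n_j}$.

For small $T$ we have $\|I-TM\|_\infty\le1-\kappa T$. Also, $\omega^\pi$ is uniformly continuous in $\pi$. Thus
$$e_{j+1}\le(1-\kappa T)e_j+(CT^2+o(1))(1+e_j).$$
It follows that $\limsup_j e_j\le CT$, and the same bound holds inside the blocks. Letting $T\to0$ along a sequence proves (a).

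*(b)* Fix $k$ and $i$, and omit them from the notation. The $(i,a)$ entry of $\rho_n\Psi_{k,n}$ equals
$$\sum_{a'}\pi(a)\pi(a')\big(\chi_n(a)-\chi_n(a')\big).$$
Use the blocks $[2^j,2^{j+1})$, with a superscript $j$ for values at the start of a block. Let $T_j$ be the sum of $\beta_{\theta,n}$ over the block, so that $T_j\to0$ and $\sum T_j=\infty$. By (9) and (a),
$$\theta^{j+1}(a)-\theta^j(a)=T_j\sum_{a'}\pi^j(a)\pi^j(a')\,J^j_{aa'},\tag{10}$$
where $J^j$ is bounded and antisymmetric, and $J^j_{aa'}=Q^{\pi^j}(a)-Q^{\pi^j}(a')+o(1)$. The term $(1-\gamma)\omega$ drops out because $\chi_n(a)-\chi_n(a')$ has conditional mean zero.

By hypothesis, for large $j$ we have $J^j_{aa'}\ge\kappa'>0$ whenever $a\in\mathcal A^*$ and $a'\notin\mathcal A^*$. Let $p_j=\pi^j(\mathcal A^*)$, and let $\bar\theta_j$ be the mean of $\theta^j$ over $\mathcal A^*$. Then
$$\bar\theta_{j+1}-\bar\theta_j\ge\frac{\kappa'}{|\mathcal A|}T_jp_j(1-p_j),\qquad\pi^j(a)\le p_j\,e^{\theta^j(a)-\bar\theta_j}.\tag{11}$$

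We first show that $\sum T_jp_j=\infty$. By (10) and (11), a coordinate with $\theta^j(a)\le1$ moves by at most $CT_jp_j$. If the series converged, all coordinates would be bounded below. Their sum is conserved, so all would be bounded. Then $p_j$ would be bounded away from zero, contradicting $\sum T_j=\infty$.

Suppose that $\bar\theta_j$ is bounded. Then $\sum T_jp_j(1-p_j)<\infty$. The log-odds of $p_j$ move by $O(T_j)$, so $|p_{j+1}-p_j|\le CT_jp_j(1-p_j)$. Hence $p_j$ converges, necessarily to 0 or 1. The limit 0 would give $\sum T_jp_j<\infty$, so $p_j\to1$.

Suppose instead that $\bar\theta_j\to\infty$. For large $L$, set
$$\Phi_j=\sum_{a\notin\mathcal A^*}(\theta^j(a)-\bar\theta_j+L)_+,$$
and let $\mathcal B$ be the set of actions whose terms in $\Phi_{j+1}$ are positive. By (11), actions outside $\mathcal B\cup\mathcal A^*$ have $\pi^j(a)\le e^{1-L}p_j$ for large $j$. Antisymmetry cancels the pairs inside $\mathcal B$, so
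$$\sum_{a\in\mathcal B}\big(\theta^{j+1}(a)-\theta^j(a)\big)\le T_j\,\pi^j(\mathcal B)\,p_j\,(-\kappa'+Ce^{-L})\le0.$$
Therefore $\Phi_{j+1}\le(\Phi_j-(\bar\theta_{j+1}-\bar\theta_j))_+$, and $\Phi_j=0$ eventually. Since $L$ is arbitrary, (11) gives $p_j\to1$. ∎

## Appendix C: Proof of Theorem 1

For $m=1$ we have $F_{ij}\ge0$ and $|u_i|\le R\hat d_i$. For small $p$, (F4) gives $\hat d_i>0$. Evaluating $M\omega=u$ at the largest and smallest entries of $\omega=\omega^\pi$ gives $\|\omega\|_\infty\le R/(1-\gamma)$. Lemma 1 therefore applies. Since $\gamma\geq1/2$, we also obtain
$$\Big|\sum_jF_{ij}(\omega_i-\omega_j)\Big|\le4R\hat d_i.\tag{12}$$

Let $F^0_{ij}=\frac1K\sum_k\mathbb P(\hat s_{k,0}=i,\hat s_{k,1}=j)$. By (F2), $F_{ij}=F^0_{ij}(1+O(\varepsilon))$. We claim that
$$U\triangleq\sum_{i,j}F^0_{ij}|\omega_i-\omega_j|=\frac1K\sum_k\mathbb E|\Delta_{k,0}|$$
is bounded uniformly in $\gamma$.

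Fix a level $x$, and let $f(\omega_i)=(\omega_i-x)_+$. Stationarity gives $\sum_{i,j}F^0_{ij}(f(\omega_j)-f(\omega_i))=0$. Consequently,
$$\sum_{i:\omega_i>x}\sum_jF^0_{ij}(\omega_i-\omega_j)=\sum_{i,j}F^0_{ij}\Big[f(\omega_j)-f(\omega_i)-\mathbb 1\{\omega_i>x\}(\omega_j-\omega_i)\Big].$$
The bracket equals $|\omega_j-x|$ if exactly one of $\omega_i,\omega_j$ exceeds $x$, and it is zero otherwise. By (12), the left side is at most $4R+C\varepsilon U$. Taking $x=(\omega_i+\omega_j)/2$ gives
$$F^0_{ij}|\omega_i-\omega_j|\le8R+C\varepsilon U.$$
Summing over pairs shows that $U\le16|\mathcal S|^2R$ for small $\varepsilon$, which proves the claim.

Now apply (F2) to $\chi_{k,0}(i,a)-\chi_{k,0}(i,a')$. The critic contributes at most $C\varepsilon\,\mathbb E|\Delta_{k,0}|\le C\varepsilon$ to the difference of the scores (6). Thus
$$Q_k^\pi(i,a)-Q_k^\pi(i,a')=\lambda\,\mathbb P(s_0=i)\big[r_k(i,a,i)-r_k(i,a',i)\big]+O(p+\varepsilon),$$
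uniformly in $\pi$ and $\gamma$. By (F4), the myopic actions have a positive margin over all others when $c_0$ is small. Lemma 1(b) completes the proof. ∎

## Appendix D: Proofs of Theorem 2 and Lemma 2

*Proof of Theorem 2.* The part of (5) containing $y(s)$ has norm at most $C\varepsilon\,\mathbb E|Y|$, because the state stays put with probability at least $1/2$. The part containing $y(s')$ equals
$$\mathbb E[\rho_0\Psi_{k,0}Y;\ s_0=s,\ s_1=s'].\tag{13}$$
By (F1), the paths in (13) with a second jump before time $m$ have probability at most $Cm\varepsilon^2$. By Cauchy–Schwarz, these paths and the $y(s)$ part together contribute at most $C(m\varepsilon^2\,\mathbb EY^2)^{1/2}$.

It remains to bound $\mathbb E[|Y|;E_{s'}]$, where $E_u=\{s_0=s,\ s_1=\dots=s_m=u\}$. Let $\nu$ be the product of $\mathcal L(\cdot|s)^{\otimes m}$ and the law of the past restricted to $\{s_0=s\}$. Put
$$\Lambda=\prod_{j=1}^m\frac{\mathcal L(\xi_j|s')}{\mathcal L(\xi_j|s)}.$$
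By (F1), the density with respect to $\nu$ is at least $1/2$ on $E_s$. On $E_{s'}$ it lies between $\varepsilon\Lambda/C$ and $C\varepsilon\Lambda$.

The variable $Y$ is the same function of the observations on both events, so
$$\int Y^2(1+\varepsilon\Lambda)\,d\nu\le C\,\mathbb EY^2.$$
Cauchy–Schwarz now gives
$$\big(\mathbb E[|Y|;E_{s'}]\big)^2\le C\,\mathbb EY^2\int\frac{(\varepsilon\Lambda)^2}{1+\varepsilon\Lambda}\,d\nu.$$
Since $x^2/(1+x)\le x^{1+z}$ for $x\geq0$, the integral is at most $\varepsilon^{1+z}e^{mzD_{1+z}(s'\|s)}$. ∎

*Proof of Lemma 2.* Write $\|X\|^2=\frac1K\sum_k\mathbb EX_k^2$. Stationarity gives
$$\mathbb E[V_{k,0}(V_{k,t}-V_{k,0})]=-\tfrac12\mathbb E(V_{k,t}-V_{k,0})^2.$$

In case (a), put $\Delta=V_1-V_0$ and apply (F2) to $\rho_0-1$. The hypothesis yields
$$(1-\gamma)\|V_0\|^2+\frac\gamma2\|\Delta\|^2\le R\|V_0\|+C\varepsilon\|V_0\|\|\Delta\|.$$
The last term is at most $\frac\gamma4\|\Delta\|^2+C'\varepsilon^2\|V_0\|^2$. If $1-\gamma\ge2C'\varepsilon^2$, then
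$$\frac\gamma4\|\Delta\|^2\le R\|V_0\|-\frac{1-\gamma}2\|V_0\|^2\le\frac{R^2}{2(1-\gamma)}.$$
The claim follows from $\|V_m-V_0\|\le m\|\Delta\|$.

In case (b), the same identity gives
$$\frac{\gamma^m}2\|V_m-V_0\|^2\le(1-\gamma^m)\Big(\frac{R\|V_0\|}{1-\gamma}-\|V_0\|^2\Big)\le\frac{mR^2}{4(1-\gamma)}.\qquad∎$$

## Appendix E: Proof of Theorem 3

Put $B=\lceil h^{3/4}\rceil$ and $N=\lceil h^2\rceil$. For small $\varepsilon$ we have $B<\tau(i,j)<N-B$ and $m\le N$. The symbol $\zeta$ denotes any quantity that vanishes faster than every power of $1/h$.

**Step 1: Beliefs.** Let $Z_{k,n}(j,u)$ be the left side of (4), and set
$$X_n(j,u)=\log\frac{\mathcal L(\xi_n|j)}{\mathcal L(\xi_n|u)},\qquad\bar X_n=\sigma\sum_{t\ge0}(1-\sigma)^tX_{n-t}.$$
Unrolling (3), the observation of agent $\ell$ at lag $t$ enters $Z_{k,n}$ with weight $K\sigma(1-\sigma)^t[W^{t+1}]_{\ell k}$. Since $\sum_t|K[W^t]_{\ell k}-1|<\infty$,
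$$Z_{k,n}=\bar X_n+O(\sigma).\tag{14}$$

Call time $n$ *atypical* if the last $B$ states all equal some $s$ and, for some $u\ne s$,
$$\sigma\sum_{t<B}(1-\sigma)^tX_{n-t}(s,u)<(1-\eta/2)D(s\|u).$$
The squared weights sum to at most $\sigma$, and $(1-\sigma)^B\le e^{-h^{1/4}}$. For independent observations from $\mathcal L(\cdot|s)$, Hoeffding's inequality bounds the probability of this event by $Ce^{-\eta^2/(C\sigma)}=\zeta$. If the last $B$ states equal $s$ and $n$ is not atypical, then (14) shows that every agent is confident in $s$.

The same estimate, with $B=\lceil\sigma^{-2}\rceil$ and a fixed $\eta$, shows that the hard assignment of [1] has error probability $O(\varepsilon\sigma^{-2}+e^{-1/(C\sigma)})$. This tends to zero for their choice of $\sigma$.

**Step 2: False alarms.** A *false alarm* occurs at $n$ if the state equals $s$ on $[n-N,n]$ and some label moves from $s$ to $j\neq s$ at time $n$. Sum (4) over the last $\tau(s,j)$ times, using (14) and the identity
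$$X_t=\bar X_t+\frac{1-\sigma}\sigma(\bar X_t-\bar X_{t-1}).$$
A false alarm forces
$$\sum_tX_t(j,s)\ge(1-\eta)(1+3\eta)h-C\sqrt h\ge h+h^{7/8}.$$
Under $\mathcal L(\cdot|s)$, the exponential of this sum has mean one. By Markov's inequality and (F1), a false alarm at $n$ has probability at most $\varepsilon\zeta$.

**Step 3: Label errors.** Fix $k$. Let $p=\mathbb P(\hat s_{k,0}\ne s_0)$. Let $p'$ be the probability that this error occurs and the state is constant on $[-2N,0]$.

On the latter event there are two cases. If the label was correct at time $-N$, a false alarm occurred in $(-N,0]$. If it was wrong at time $-N$, some time in $[-N+B,0]$ is atypical, since otherwise the dwell rule would have corrected it. That atypical event involves only observations after time $-N$.

By (F1), $p'\le\varepsilon\zeta+p\zeta$. Also $p\le CN\varepsilon+p'$. Hence
$$p\le CN\varepsilon,\qquad p'\le\varepsilon\zeta.\tag{15}$$

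**Step 4: Matching switches to jumps.** Call a jump at $n$ *clean* if $[n-3N,n+3N]$ contains no other jump and no atypical time. Applying (F1) on $[n-4N,n+4N]$ shows that a jump at $n$ that is not clean has probability at most $CN\varepsilon^2+\varepsilon\zeta=\varepsilon\zeta$.

Consider a clean jump $i\to j$ at $n$. All agents are confident in $i$ on $[n-3N+B,n]$ and in $j$ on $[n+B,n+3N]$. All labels therefore equal $i$ at time $n$, and a run of confidence in a third state is too short to move them.

Say that agent $k$ *switches at $t$* if $\hat s_{k,t}\ne\hat s_{k,t+1}$. On $[n,n+3N]$ its label changes exactly once, from $i$ to $j$, at a time $t$ with
$$\tau(i,j)-1\le t-n\le\tau(i,j)+B.$$
Call this switch the *echo* of the jump. Its lag is $(1+o(1))h/D(j\|i)$. For small $\varepsilon$, the lag is at most $m-1$ exactly when the edge is visible.

A switch at 0 that is not an echo requires one of three events: a jump in $[-2N,0]$ that is not clean, the event defining $p'$, or a false alarm at time 1. Therefore
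$$\mathbb P(\text{agent $k$ has a switch at $0$ that is not an echo})\le\varepsilon\zeta.\tag{16}$$

By (15), a jump $i\to j$ at time 0 has probability $\varepsilon[\mathbb P(s_0=i)q^b(i,j)+o(1)]$. Flow balance and irreducibility then give $\mathbb P(s_0=i)\to d(i)$. Distinct clean jumps have distinct echoes, so by stationarity the two have equal rates:
$$\mathbb P(\text{echo }i\to j\text{ at }0)=\varepsilon\big[d(i)q^b(i,j)+o(1)\big].\tag{17}$$

**Step 5: Window sums.** Let $f_n$ be a bounded function of the labels and the joint action at time $n$, with $\mathbb E[f_n|\mathcal F_n]=0$. Write $f(i,a)$ for its value when all labels equal $i$. We claim that, for $i\neq j$,
$$\frac1\varepsilon\sum_{t=0}^{m-1}\mathbb E[f_{-t};\hat s_{k,0}=i,\hat s_{k,1}=j]=\mathbb 1\{(i,j)\text{ visible}\}\,d(i)\sum_ab(a|i)f(i,a)q(i,j|a)+o(1).\tag{18}$$

Replace $f_{-t}$ by its conditional mean given all states and observations. By (F3), this mean is $O(\varepsilon)$ when there is no jump at $-t$. At a clean jump $i\to j$ it equals $\sum_ab(a|i)f(i,a)q(i,j|a)/q^b(i,j)$.

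By (16), switches that are not echoes contribute $O(m\zeta)$ to the left side of (18). On an echo, times without a jump contribute $O(m\varepsilon)$, by (17). The only jump that can lie in the window is the one that produced the echo, and it does so exactly when the edge is visible. Equation (17) now gives (18).

**Step 6: Conclusions.** Taking $f=\rho-1$ in (18), and using (16) and (17), gives
$$F_{ij}=\varepsilon\big[d(i)q_c^\pi(i,j)+o(1)\big].$$
By (15), $\hat d_i\to d(i)$, and $u_i$ tends to $d(i)$ times the reward term of (8). Hence
$$M/\varepsilon=\operatorname{diag}(d)(\alpha I-\Gamma_c^\pi)+o(1),$$
where $\Gamma_c^\pi$ is the generator with rates $q_c^\pi$. The limiting matrix is diagonally dominant with margin $\alpha\min_id(i)$. Thus $\varepsilon\omega^\pi=v^\pi+o(1)$. Since $\|v^\pi\|_\infty\le R/\alpha$, the hypotheses of Lemma 1 hold.

Next take $f=\chi_k(i,a)-\chi_k(i,a')$ in (18) and substitute into (6). Visible edges and the reward give the corresponding terms of $d(i)[H_k^\pi(i,a)-H_k^\pi(i,a')]$. The other edges contribute nothing to either side in the limit. This proves (a). All errors are uniform in $\pi$ because $\rho$ and $\chi$ are bounded by $b_{\min}^{-K}$.

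For (b), switches have probability $O(\varepsilon)$ and $\omega^\pi=O(1/\varepsilon)$. Hence $\mathbb E|Y|\le Cm$ and $\mathbb EY^2\le Cm^2/\varepsilon$. The part of (5) containing $y(s)$ is therefore $O(m\varepsilon)$.

In (13), jumps that are not clean contribute $O(\zeta)$. On a clean jump along a visible edge, $Y=\omega^\pi(s')-\omega^\pi(s)$. By (F3), the conditional mean of $\rho_0\Psi_{k,0}$ there is $\nabla_{\theta_k}q^\pi(s,s')/q^b(s,s')$. Such a jump has the probability given in (17), which proves (b).

Part (c) follows from (a) and Lemma 1(a).

For (d), suppose $\pi_n\to\pi$. The scores are continuous in the policy, so Lemma 1(b) applies with $\mathcal A^*=\arg\max_aQ_k^\pi(i,a)$. Thus $\pi_k(\cdot|i)$ is supported on $\mathcal A^*$, and by (a) these actions maximize $H_k^\pi(i,\cdot)$ up to $o(1)$.

Finally, an action that uniquely maximizes $H_k^\pi(i,\cdot)$ for all policies has a uniform margin, by compactness. For small $\varepsilon$ it has a positive margin in $Q_k^\pi$ as well, and Lemma 1(b) applies again. ∎
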